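# No-Regret Semantic Caching Without a Catalog: The Exact Price Is a Packing Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache lowers the cost of a large language model (LLM) by answering a new query with the stored response to a similar one. Existing learning guarantees for such caches rely on a known catalog or a fixed query distribution, and the efficient ones lose a multiplicative factor of the optimum. We study arbitrary query sequences in arbitrary metric spaces, where only queries already asked can be stored. For the usual threshold rule, we determine exactly when no-regret caching is possible. Suppose the benchmark holds $k$ entries with threshold $\epsilon$, and the learner uses threshold $\rho\epsilon$. Let $\beta$ be the largest number of points in an $\epsilon$-ball that are pairwise more than $\rho\epsilon$ apart. A simple insert-on-miss policy with expected cache size $\beta k$ has regret at most $3\sqrt{\beta kT}$ over $T$ rounds. In every normed space, any smaller expected size forces linear regret. Thus $\rho=2$ is the critical value for general metrics, and $\rho=\sqrt2$ for Euclidean embeddings. For general mismatch costs and a hard limit of $k$ entries, we give a polynomial-time policy with constant $\rho$ and regret $\tilde O(\sqrt{kT})$, switching costs included. Both results extend to changing benchmarks and to unknown serving costs.

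## I. Introduction

Semantic caches such as GPTCache [2] embed each prompt as a vector and reuse a stored response when its prompt lies within a distance threshold. Their purpose is to serve queries that have never appeared before. The set of possible queries is therefore unbounded, its embedding is high-dimensional, and the popular topics change over time.

Liu et al. [1] formulated semantic caching as a learning problem that balances serving, mismatch and switching costs. For $m$ known queries with i.i.d. arrivals, they obtain regret $\tilde O(\sqrt{mT})$ against $\alpha$ times the optimal loss. Two features limit this guarantee. It says little until queries repeat, and the factor $\alpha$ diverges when two queries are nearly identical. Both situations are typical of semantic caching.

Exact-match caching has neither limitation. Its optimal regret on arbitrary sequences is $\Theta(\sqrt{kT})$, with no approximation factor and no dependence on the catalog size [3], [4]. This raises the question we study: *what does a semantic cache need in order to match the guarantee of an exact-match cache on an arbitrary, open-ended query stream?*

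### A. Our Contributions

We let the learner accept matches up to $\rho$ times farther away than the benchmark does, and call $\rho$ the *stretch*.

**(1) An exact characterization for threshold caches.** Sublinear regret is achievable with expected cache size $\beta k$, where $\beta$ is the packing number above. In every normed space this size is necessary (Theorems 1 and 2). In particular, stretch 2 needs no extra space in any metric. Below stretch 2, no constant factor of extra space suffices for an efficient policy in general metrics, even with a known catalog, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**(2) A new replacement policy.** The upper bound comes from `FF-SC`, which replaces frequency counting by first-fit packing. It stores a response only after a miss, so it has no switching cost. A variant respects a hard limit of $8\beta k$ entries.

**(3) General mismatch costs with a hard limit.** For nondecreasing mismatch costs, `Tree-SC` holds at most $k$ entries and has regret $\tilde O(\sqrt{kT})$ at constant stretch (Theorem 3). For the loss of [1], it pays the benchmark's LLM cost with coefficient one. Its main component is an online rounding scheme that loses no hit probability, uses no extra entries, and changes the cache slowly.

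**(4) Unknown serving costs.** When costs are seen only by calling the LLM, threshold caches still have sublinear regret that does not depend on the number of distinct queries. In the i.i.d. setting of [1], we retain the rate $\tilde O(\sqrt{mT})$ (Theorem 4).

### B. Related Work

**Learning for semantic and similarity caching.** Atalar et al. [5] extend [1] to continuous query spaces with stochastic arrivals. Si Salem et al. [6] allow arbitrary arrivals from a finite catalog and approach a $1-1/e$ fraction of the best gain. Biton and Friedman [7] give offline hardness and heuristics for threshold caches. Sun et al. [8] study competitive ratios and stochastic regret for retrieval buffers, and Neglia et al. [9] relate similarity caching to $k$-server with excursions.

The closest model is that of Chierichetti et al. [10]. They gave the online cache a larger radius or size and related the extra resources to the geometry of the space. Their guarantees are multiplicative competitive ratios. We adopt their form of comparison and obtain additive regret.

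**Clustering with enlarged radii.** Offline, a constant enlargement of radii can recover the full optimal coverage. This is known for $k$-center with outliers [11], [12], for its priority version [13], and for per-client coverage probabilities [14]. The rounding of Harris et al. [14] is the static counterpart of our Lemma 3. Online learning algorithms for $k$-median [15], [16] lose a multiplicative factor. Buchbinder et al. [17] round changing fractional clusterings with low recourse, using extra centers.

**Techniques we build on.** On exact matches, `FF-SC` reduces to capped counters with a global decrement, as in Misra and Gries [18] and gradient-based caching [3]. `Tree-SC` uses multiplicative weights for shifting experts [19], dependent rounding on a tree [20], and shared rejection sampling [21]. Stable dependent rounding is also studied in [22]. The use of separate thresholds for creating and dissolving groups follows [17].

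## II. System Model

### A. LLM Serving System

**Queries and costs.** Queries lie in a metric space $(\mathcal X,d)$, which may be infinite. An arbitrary sequence $q_1,\dots,q_T$ with serving costs $c_t\in[0,1]$ is fixed in advance, with $T\ge2$. The learner can compute distances between queries it has received. Until Section V, $c_t$ is revealed together with $q_t$.

**Mismatch.** Reusing a response at distance $r$ costs $\psi(r)$, where $\psi$ is nondecreasing and $\psi(0)=0$. Each query is served in the cheaper of the two ways. The loss of a cache $\mathcal M$ at stretch $\rho\ge1$ is

$$\ell_t^\rho(\mathcal M)=\min\{c_t,\ \psi(d(q_t,\mathcal M)/\rho)\},$$

and the empty cache has loss $c_t$.

### B. Semantic Caching Without a Catalog

Before seeing $q_t$, the learner holds responses for a set $\mathcal M_t\subseteq\{q_1,\dots,q_{t-1}\}$. Keeping a response that the LLM has just produced is free. Any other insertion is a *refill* and costs 1.

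A policy has *mean capacity* $K$ if $\mathbb E|\mathcal M_t|\le K$ for every round and every sequence. It has *hard capacity* $K$ if $|\mathcal M_t|\le K$ always. As in [1], capacity counts responses. Embeddings and statistics are kept separately.

A *benchmark* is a sequence of sets $\mathcal O_t\subseteq\mathcal X$ with $|\mathcal O_t|\le k$ and $\sum_t|\mathcal O_t\setminus\mathcal O_{t-1}|\le P$, where $\mathcal O_0=\emptyset$. It may use points that are never asked, and it pays nothing for insertions. We assume that $T$ and $P$ are known and $k\le P\le T$. The choice $P=k$ covers the best fixed cache. The regret is

$$\mathrm{Reg}_\rho(T)=\mathbb E\Big[\sum_t\ell_t^\rho(\mathcal M_t)+\#\text{refills}\Big]-\inf_{\mathcal O}\sum_t\ell_t^1(\mathcal O_t).$$

A *stay* of a benchmark is a pair $(o,I)$, where $I$ is a maximal interval of rounds with $o\in\mathcal O_t$. There are at most $P$ stays, and each round belongs to at most $k$ of them.

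**Remark 1 (Special cases).** The choice $\psi(r)=r$ gives the loss of [1]. The choice $\psi(r)=\mathbb I\{r>\epsilon\}$ with $\epsilon>0$ gives the threshold rule of [2] and [1, Remark 1].

## III. Optimal Online Learning for Threshold Semantic Caching

### A. Online Learning Setup

In this section $\psi(r)=\mathbb I\{r>\epsilon\}$. Two queries are *similar* if their distance is at most $\rho\epsilon$. The learner *hits* if $q_t$ is similar to an entry of $\mathcal M_t$, and otherwise pays $c_t$. For a given benchmark, write $b_t=\mathbb I\{d(q_t,\mathcal O_t)\le\epsilon\}$.

The *packing number* $\beta$ is the supremum of the sizes of pairwise dissimilar sets that lie in one closed ball of radius $\epsilon$.

### B. Algorithm Design of `FF-SC`

An exact-match cache can count how often each query has appeared. A semantic cache would like to count the queries near each possible benchmark entry, but it does not know where those entries are.

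`FF-SC` keeps $N$ *shelves* of embeddings, arranged in a stack. Each shelf holds pairwise dissimilar queries, and a new query goes to the lowest shelf where it fits. Its height then plays the role of a count. A query that reaches height $h$ is a hit for all $h$ shelves below it, while a benchmark entry covers at most $\beta$ queries on any shelf.

**Algorithm 1** `FF-SC`: First-Fit Semantic Caching

1. **Input:** integers $K,N\ge1$.
2. Create $N$ empty shelves at heights $0,\dots,N-1$. Choose one uniformly at random. The cache always holds the responses for this shelf, whatever its current height.
3. **For** $t=1,\dots,T$:
   - Serve $q_t$.
   - Let $h_t$ be the lowest height whose shelf has no query similar to $q_t$. Set $h_t=N$ if there is none.
   - Draw $\xi_t\sim\mathrm{Bernoulli}(c_t)$. If $\xi_t=1$ and $h_t<N$, put $q_t$ on the shelf at height $h_t$.
   - While the shelves hold more than $KN$ queries in total, *rotate*: empty the bottom shelf, move it to the top, and lower every other shelf by one.

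**Hard-capacity variant.** Run the shelves with parameter $4K$. Instead of following one shelf, the cache consists of a *main area* and a *side area*. If $\xi_t=0$, or if $q_t$ is similar to an entry of the main area, nothing is updated. Otherwise:

- If $h_t<N$, shelve $q_t$ and *mark* it with probability $1/N$. A marked query enters the side area if that area currently has at most $4K$ entries. It leaves when its shelf is emptied.
- If $h_t=N$, add $q_t$ to the main area with probability $1/N$. Empty the main area when it reaches $4K$ entries.

### C. Theoretical Result and Its Discussion

**Theorem 1 (Regret of `FF-SC`).** Let $\beta<\infty$ and $K=\beta k$.

(a) `FF-SC` has mean capacity $\beta k$, makes no refills, and satisfies $\mathrm{Reg}_\rho(T)\le\beta PN+T/N$. For $T\ge\beta P$ and $N=\lceil\sqrt{T/(\beta P)}\rceil$, this is at most $3\sqrt{\beta PT}$.

(b) The variant has hard capacity $8\beta k$ and regret at most $2(\beta PN+T/N)$.

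Both keep $O(KN)$ embeddings and make $O(KN)$ similarity tests per round.

**Theorem 2 (Lower bounds).** Let $P=k$ and $c_t=1$. In (a) and (b), $\mathcal X$ is any nonzero normed space.

(a) For every integer $1\le n\le\beta$, each policy of mean capacity $K$ has regret at least $(1-K/(nk))\,T$ on some sequence.

(b) If $\beta<\infty$ and $T\ge k$, each policy of mean capacity $\beta k$ has regret at least $\sqrt{kT}/4$ on some sequence.

(c) Fix $\rho<2$, $a\ge1$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy of mean capacity $ak$ has regret $m^{O(1)}T^{1-\delta}$ on all $m$-point metrics. This holds even if the metric is known and every point may be cached.

**Corollary 1 (The price of no regret).** In a nonzero normed space, sublinear regret is achievable with finite mean capacity $K$ if and only if $K\ge\beta k$. In particular, the least sufficient mean capacity is as follows.

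| Stretch | All Euclidean spaces | All metric spaces |
|---|---|---|
| $\rho\ge2$ | $k$ | $k$ |
| $\sqrt2<\rho<2$ | $\lceil 2/(\rho^2-2)\rceil\,k$ | none suffices |
| $1\le\rho\le\sqrt2$ | none suffices | none suffices |

**Remark 2 (Discussion of Theorem 1).** At stretch 2, the regret against a fixed cache is at most $3\sqrt{kT}$ in every metric space, even if no query ever repeats. This is the optimal order for exact-match caching. For Euclidean embeddings, stretch $\sqrt3$ needs exactly twice the space. In a fixed dimension $\beta$ is finite at $\rho=1$, so extra space can replace stretch altogether. By part (b), the critical values $2$ and $\sqrt2$ are the same under hard capacity.

### D. Regret Analysis

The following deterministic lemma charges the benchmark's hits to rotations, and the rotations to the heights at which queries were shelved.

**Lemma 1 (Shelf inequality).** Run the shelves with parameter $K$, and let $A$ be the set of rounds in which a query is shelved. For every benchmark,

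$$\sum_{t\in A}b_t\le\beta PN+\frac{\beta k}{KN}\sum_{t\in A}(h_t+1).$$

*Proof of Theorem 1.* (a) The contents of the shelves do not depend on which shelf was chosen. They total at most $KN$ queries at the start of each round, so $\mathbb E|\mathcal M_t|\le K$. A query is put on the chosen shelf only if it missed there, so its response is available for free.

Given the contents, the learner hits with probability at least $h_t/N$. Since $\xi_t$ has mean $c_t$ given $h_t$, the regret against a fixed benchmark is at most

$$\mathbb E\sum_tc_t\Big(b_t-\frac{h_t}N\Big)=\mathbb E\sum_t\xi_t\Big(b_t-\frac{h_t}N\Big).$$

Rounds with $h_t=N$ contribute at most zero, and the other rounds with $\xi_t=1$ form $A$. Lemma 1 gives

$$\sum_t\xi_t\Big(b_t-\frac{h_t}N\Big)\le\beta PN+\frac{|A|}N. \tag{1}$$

Part (a) follows from $|A|\le T$.

(b) The two areas hold at most $(4K-1)+(4K+1)=8K$ entries. The expected number of refills is at most $T/N$. Rounds that hit in the main area contribute no positive regret, so we exclude them below.

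We first show that the hit probability is at least $h_t/(4N)$. Condition on all randomness except the marks. This fixes the shelves and the main area. Pick one query similar to $q_t$ from each of the lowest $h_t$ shelves. At least one is marked with probability

$$1-(1-1/N)^{h_t}\ge(1-1/e)\,h_t/N.$$

Condition further on $u$ being the earliest marked one. When $u$ arrived, the size of the side area was stochastically at most $\mathrm{Binomial}(4KN,1/N)$. A binomial variable with an integer mean has that mean as its median [23]. So $u$ entered the side area with probability at least $1/2$, and in that case it is still there. This proves the claim.

Lemma 1 with parameter $4K$ now bounds the contribution of rounds with $h_t<N$ by $\beta PN+T/(4N)$.

For the remaining rounds, let $A'$ be the rounds that add a query to the main area. This area is emptied at most $|A'|/(4K)$ times, and its entries are pairwise dissimilar. A stay that contains $n$ emptyings therefore covers at most $\beta(1+n)$ of the added queries. Summing over stays gives $\sum_{t\in A'}b_t\le\beta P+|A'|/4$. A round with $h_t=N$ joins $A'$ with probability $c_t/N$. Hence these rounds contribute at most

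$$\mathbb E\sum_{t:\,h_t=N}c_t\big(b_t-\tfrac14\big)=N\,\mathbb E\sum_{t\in A'}\big(b_t-\tfrac14\big)\le\beta PN.$$

Adding the two contributions and the refills proves (b). ∎

Theorem 2 and Corollary 1 are proved in the Appendix.

## IV. Online Learning for General Mismatch Costs with a Hard Cache Limit

### A. Online Learning Setup

We now allow any nondecreasing $\psi$ with $\psi(r_0)=0$ and $\psi(5^Lr_0)\ge1$, for some $r_0>0$ and integer $1\le L\le T$. Thus $L$ counts the relevant distance scales. Put

$$r_j=5^jr_0,\qquad \phi_t(r)=\min\{c_t,\psi(r)\},\qquad w_{t,j}=\phi_t(r_j)-\phi_t(r_{j-1}).$$

The weights $w_{t,1},\dots,w_{t,L}$ are nonnegative and sum to $c_t$. By monotonicity,

$$\phi_t(r/5)\le\sum_{j=1}^Lw_{t,j}\,\mathbb I\{r>r_j\}\le\phi_t(r). \tag{2}$$

A *point* is a past query, identified by its round. Repeated queries are distinct points at distance zero. Let $B(x,r)$ be the set of current points within distance $r$ of $x$. For a vector $y$ of nonnegative masses on points, write $y(S)=\sum_{v\in S}y(v)$.

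### B. Algorithm Design of `Tree-SC`

The algorithm learns a fractional cache and rounds it online. In round $t$, let $B_{t,j}=B(q_t,2r_j)$ and define the fractional loss

$$f_t(y)=\sum_jw_{t,j}\max\{0,\,1-y(B_{t,j})\}.$$

**Algorithm 2** `Tree-SC`

1. **Input:** step size $\eta\le1/2$. Set $y_1=0$.
2. **For** $t=1,\dots,T$:
   - Obtain $\mathcal M_t$ from $y_t$ by the rounding below, and serve $q_t$.
   - For $v<t$, let $g_t(v)=\sum_jw_{t,j}\,\mathbb I\{v\in B_{t,j},\ y_t(B_{t,j})<1\}$.
   - Multiply each $y_t(v)$ by $1+\eta g_t(v)$, and give the new point $t$ mass $\eta^2$. The mass added is $x_t=\eta\langle g_t,y_t\rangle+\eta^2$.
   - Divide all masses by $1+x_t/k$ to obtain $y_{t+1}$.

The rounding must serve each ball of mass $s$ with probability $\min\{1,s\}$. Independent sampling guarantees only $1-e^{-s}$, and overlapping balls cannot all be coordinated. We coordinate just two kinds of sets:

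- balls that hold most of the mass in their neighborhood, using *anchors*;
- regions of mass above one, using *groups*.

Every other ball has enough additional mass nearby to make up for the sampling loss.

Let $R_j=4r_j$. Anchors and groups start empty and persist across rounds. After each change of $y$, we perform the following three steps.

**Anchors.** Process the levels $j=1,\dots,L$ in order. A point $u$ is *isolated at level $j$* if

$$y(B(u,13R_j))<\tfrac74\,y(B(u,R_j)).$$

Scan the isolated points once. If $u$ has no level-$j$ anchor within $2R_j$, remove all level-$j$ anchors within $8R_j$ of $u$ and make $u$ an anchor.

Level-$j$ anchors are thus more than $8R_j$ apart. Let $\pi_j(v)$ be the level-$j$ anchor within $4R_j$ of $v$, or $v$ itself if there is none. Set $p_0(v)=v$ and $p_j(v)=\pi_j(p_{j-1}(v))$. By induction,

$$d(v,p_j(v))\le5R_j. \tag{3}$$

**Groups.** For each level $j$, let $y^j(G)=y(p_j^{-1}(G))$. First dissolve every level-$j$ group $G$ with $y^j(G)<1$. Then scan the points $u$ once. Let $G$ be the set of points of $B(u,18R_j)$ that are in no level-$j$ group. If $y^j(G)\ge6/5$, make $G$ a level-$j$ group. A group's members never change, and it is named by its level and its earliest member.

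The *label* of $v$ is the level-$j$ group containing $p_j(v)$, for the least $j$ at which one exists. The label is null if there is no such $j$.

**Sampling.** Give each point $v$ the address

$$(\text{label},\ p_L(v),\ \dots,\ p_1(v),\ v).$$

Write each field in binary with a fixed length. Addresses are then leaves of a fixed binary tree of depth $D=O(L\log T)$. Place mass $y(v)$ at the address of $v$, and let $s_a$ be the mass below node $a$.

We assign an integer count $X_a$ to each node, from the top down. The root gets $\lfloor s_{\rm root}+\theta_0\rfloor$, where $\theta_0$ is uniform on $[0,1)$. Each internal node $a$ has its own sequence of independent uniforms on $[0,1)$. It *accepts* the first $\theta$ in this sequence with $\lfloor s_a+\theta\rfloor=X_a$, and gives its children $b,c$ the counts

$$X_b=\lfloor s_b+\theta\rfloor,\qquad X_c=X_a-X_b.$$

The cache consists of the points whose leaves have positive counts. The same random values are reused in every round. They are generated on demand, and only nodes of positive mass are visited.

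### C. Theoretical Result and Its Discussion

**Theorem 3 (Regret of `Tree-SC`).** Let $\rho=1430$ and $\eta=\frac12\sqrt{P/(TL^3\log_2T)}$. In every metric space, `Tree-SC` has hard capacity $k$, runs in expected polynomial time, and satisfies

$$\mathrm{Reg}_\rho(T)=O\big(\sqrt{PT}\,L^{5/2}\log^{3/2}T\big).$$

**Remark 3 (Discussion of Theorem 3).** To treat the loss of [1], take $\psi(r)=\rho r$ above $r_0=1/(\rho T)$, and zero otherwise. Then $L=\lceil\log_5T\rceil$, and the truncation changes the learner's loss by at most $1/T$ per round. For every benchmark,

$$\mathbb E\Big[\sum_t\min\{c_t,d(q_t,\mathcal M_t)\}+\#\text{refills}\Big]\le\sum_t\min\{c_t,\rho\,d(q_t,\mathcal O_t)\}+O\big(\sqrt{PT}\log^4T\big).$$

The learner pays its true mismatch cost here. The constant multiplies only the benchmark's mismatch cost, whereas the factor $\alpha$ in [1] multiplies the whole loss. We have not optimized the constant, and it is too large to guide the choice of a threshold in practice.

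### D. Regret Analysis

**Lemma 2 (Fractional regret).** Each $y_t$ has total mass at most $k$, and $\|y_{t+1}-y_t\|_1\le3\eta$. For every benchmark,

$$\sum_tf_t(y_t)\le\sum_t\ell_t^1(\mathcal O_t)+PL+4\eta T+\frac{2PL}{\eta}\ln\frac{2k}{\eta^2}.$$

**Lemma 3 (Lossless stable rounding).** Let $y_1=0,y_2,\dots,y_T$ have total mass at most $k$ each, and put $V=\sum_{t<T}\|y_{t+1}-y_t\|_1$. The rounding satisfies:

(i) $|\mathcal M_t|\le k$ always;

(ii) $\Pr[d(q,\mathcal M_t)\le286\,r_j]\ge\min\{1,\,y_t(B(q,2r_j))\}$ for every $q\in\mathcal X$ and $1\le j\le L$;

(iii) $\mathbb E\sum_{t<T}|\mathcal M_{t+1}\setminus\mathcal M_t|=O(VL^4\log^2T)$.

Lemma 3 rests on two facts, one about the sampler and one about the addresses.

**Lemma 4 (Tree sampling).** For any nonnegative leaf masses:

(i) $X_a\in\{\lfloor s_a\rfloor,\lceil s_a\rceil\}$ and $\mathbb EX_a=s_a$. In particular, some leaf below $a$ has a positive count with probability $\min\{1,s_a\}$.

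(ii) Any set of leaves of mass $s$ contains a positive count with probability at least $1-e^{-s}$.

(iii) If the masses change by $\delta$ in $\ell_1$ norm, the expected number of leaves whose counts change is at most $(D+1)(3D+1)\delta$.

**Lemma 5 (Stable addresses).** The vector of leaf masses has total $\ell_1$ variation $O(L^2V)$. After each update, every point isolated at level $j$ has a level-$j$ anchor within $2R_j$.

*Proof of Lemma 3.* Part (i) is Lemma 4(i) at the root. Part (iii) follows from Lemmas 4(iii) and 5. For (ii), fix a round and drop its index.

We first claim that every level-$j$ group $G$ is served with certainty:

$$p_j(v)\in G\ \Longrightarrow\ d(v,\mathcal M)\le58R_j. \tag{4}$$

The set $p_j^{-1}(G)$ has mass at least one. By (3), its diameter is at most $2(18+5)R_j=46R_j$. If all its points have label $G$, it forms a subtree, and one of its points is cached. Otherwise one of its points has a label of lower level. Induction on $j$ then gives $d(v,\mathcal M)\le46R_j+58R_{j-1}\le58R_j$.

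Now fix a point $u$, and write $R=R_j$ and $s=y(B(u,R))$. We show that

$$\Pr[d(u,\mathcal M)\le71R]\ge\min\{1,s\}. \tag{5}$$

*Case 1: $u$ is isolated at level $j$.* Let $z$ be a level-$j$ anchor within $2R$ of $u$. For $v\in B(u,R)$, inequality (3) gives $d(v,p_{j-1}(v))\le R$. Hence $d(p_{j-1}(v),z)\le4R$, and $p_j(v)=z$. So the set $Q=p_j^{-1}(z)$ has mass at least $s$, and it lies within $7R$ of $u$.

If some point of $Q$ has a label of level at most $j$, then (4) proves (5). Otherwise all points of $Q$ share their label and the fields $p_L,\dots,p_j$. They form a subtree, and Lemma 4(i) proves (5).

In the other two cases $u$ is not isolated, so $s'=y(B(u,13R))\ge7s/4$.

*Case 2: $s'\ge6/5$.* The map $p_j$ sends $B(u,13R)$ into $B(u,18R)$. After the group scan, the ungrouped points of the latter ball have $y^j$-mass below $6/5$. So some $v\in B(u,13R)$ has $p_j(v)$ in a level-$j$ group. By (4), $d(u,\mathcal M)\le71R$ with certainty.

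*Case 3: $s'<6/5$.* The function $(1-e^{-x})/x$ is decreasing and exceeds $4/7$ at $x=6/5$. By Lemma 4(ii), a point of $B(u,13R)$ is cached with probability at least $1-e^{-s'}\ge4s'/7\ge s$.

This proves (5). Finally, let $q\in\mathcal X$. If $B(q,2r_j)$ is empty, there is nothing to prove. Otherwise choose a point $u$ in it. Then $B(q,2r_j)\subseteq B(u,R_j)$ and $2r_j+71R_j=286r_j$, so (5) gives (ii). ∎

*Proof of Theorem 3.* Apply the left inequality of (2) with $r=d(q_t,\mathcal M_t)/286$. Since $\rho=5\cdot286$, Lemma 3(ii) gives

$$\mathbb E\,\ell_t^\rho(\mathcal M_t)\le\sum_jw_{t,j}\Pr[d(q_t,\mathcal M_t)>286r_j]\le f_t(y_t).$$

Lemma 2 gives $V\le3\eta T$. Combining Lemmas 2 and 3(iii),

$$\mathrm{Reg}_\rho(T)=O\Big(\eta TL^4\log^2T+\frac{PL}\eta\ln\frac{2k}{\eta^2}\Big).$$

The last logarithm is $O(\log T)$ because $k,L\le T$. Substituting $\eta$ proves the bound.

The scans take polynomial time. The sampler visits $O(TD)$ nodes per round, and each examines at most two uniforms in expectation. ∎

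## V. Online Learning with Unknown Serving Costs

### A. Online Learning Setup

We now use the partial feedback of [1]. Each LLM call on a query $q$ incurs and reveals an independent cost in $[0,1]$ with unknown mean $c(q)$. Reusing a response reveals nothing. Regret is measured with $c_t=c(q_t)$, and every additional LLM call is charged.

### B. Algorithm Design

**Probing, for threshold caches.** In each round of `FF-SC`, call the LLM with probability $1/N$ whether or not the query hits. In such a round, draw $\xi_t$ with mean equal to the observed cost. In all other rounds, set $\xi_t=0$.

**Optimism, for `FF-SC` or `Tree-SC`.** Following [1], we use lower confidence bounds. Divide time into blocks of $\tau$ rounds, and let $\Lambda=\ln(2T^2)$. At the start of each block:

1. If $q$ has been served by the LLM $n\ge1$ times with average cost $\hat c(q)$, set $\underline c(q)=\max\{0,\hat c(q)-\sqrt{\Lambda/(2n)}\}$. Otherwise set $\underline c(q)=0$.
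2. Redraw the *seed*, meaning the chosen shelf or the tree's random values, and refill the cache.

During the block, run the algorithm with serving costs $\underline c(q_t)$. Call the LLM when $\underline c(q_t)$ is less than the mismatch cost, or when the cache is empty. Redrawing the seed keeps the current estimates independent of the current sampling randomness.

### C. Theoretical Result and Its Discussion

**Theorem 4 (Unknown costs).**

(a) Let $T\ge\beta P$ and $N=\lceil(T/(\beta P))^{1/3}\rceil$. With probing, `FF-SC` has mean capacity $\beta k$ and regret $O((\beta P)^{1/3}T^{2/3})$.

(b) Suppose at most $m$ distinct queries occur, and query $q$ occurs at most $\nu_q$ times in any block. With optimism, the bounds of Theorems 1(a) and 3 increase by

$$O\Big(\sqrt{mT\log T}+\sum_q\nu_q+KT/\tau\Big),$$

where $K$ is $\beta k$ or $k$, respectively. For i.i.d. arrivals on $m\le T$ queries and $\tau=\lceil\sqrt{KT}\rceil$, the expected increase is $O(\sqrt{mT}\log T+\sqrt{KT})$.

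**Remark 4 (Discussion of Theorem 4).** Part (a) needs neither repeated queries nor smoothness of $c$. Part (b), combined with Remark 3, gives the rate $\tilde O(\sqrt{mT})$ in the setting of [1] with metric mismatch and bounded costs. The benchmark's LLM cost again has coefficient one.

### D. Regret Analysis

*Proof of Theorem 4.* (a) The shelves remain independent of the chosen shelf, and $\xi_t$ now has conditional mean $c_t/N$. In particular $\mathbb E|A|\le T/N$. Take expectations in (1) and multiply by $N$. This bounds the regret, excluding probes, by $\beta PN^2+T/N$. Probes add at most $T/N$, and substituting $N$ proves (a).

(b) Given the history before a block, the costs supplied during that block are fixed and independent of its seed. So the per-round bounds on hit probability, cache size and refills hold conditionally. Lemmas 1, 2 and 5 hold for every input sequence, and $\xi_t$ has conditional mean $\underline c(q_t)$. The earlier regret bounds therefore hold for the supplied costs. Redrawing the seed adds at most $KT/\tau$ refills in expectation.

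Consider each query $q$ and each $n$ up to its number of arrivals $T_q$. There are $T$ such pairs. By Hoeffding's inequality, with probability at least $1-1/T$, all the corresponding sample means are within $\sqrt{\Lambda/(2n)}$ of $c(q)$. The complementary event adds $O(1)$ to the regret.

On the good event $\underline c\le c$, so the benchmark's supplied loss is at most its true loss. The learner's true loss exceeds its supplied loss only when it calls the LLM. The excess is then $c(q)-\underline c(q)$, which is at most $1$ and, after $n\ge1$ observations, at most $\sqrt{2\Lambda/n}$. The $i$-th call that serves $q$ uses at least $i-\nu_q$ observations. The total excess is thus at most

$$\sum_q\Big(\nu_q+2\sqrt{2\Lambda T_q}\Big)\le\sum_q\nu_q+2\sqrt{2\Lambda mT}.$$

For i.i.d. arrivals with probabilities $p(q)$, let $\nu_q$ be the largest count of $q$ in a block. Then $\mathbb Ee^{\nu_q}\le Te^{(e-1)p(q)\tau}$. Jensen's inequality gives $\sum_q\mathbb E\nu_q\le m\ln T+2\tau$, which proves the last claim. ∎

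## VI. Conclusion and Future Directions

We have shown that semantic caching admits efficient no-regret policies on arbitrary query streams, without a catalog or a distribution. For threshold caches in normed spaces, the required mean capacity is exactly $k$ times a packing number. For general mismatch costs, constant stretch suffices with no extra entries.

Our exact capacity bound concerns mean capacity. Under a hard limit we lose either a factor of 8 in space or a larger constant in stretch. It remains open whether a polynomial-time policy can achieve stretch 2 with hard capacity $k$. We have also not determined the optimal rate with unknown costs on streams without repeats.

## VII. Appendix

*Proof of Lemma 1.* Let $n$ be the number of rotations. Call the period between consecutive emptyings of a shelf a *life*, including its first and last periods. Queries shelved in one life are pairwise dissimilar.

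Consider a stay $(o,I)$ that contains $n_I$ rotations. Queries shelved during $I$ belong to at most $N+n_I$ lives. Each life has at most $\beta$ queries within $\epsilon$ of $o$. Summing over stays gives

$$\sum_{t\in A}b_t\le\beta(PN+kn).$$

Let $\Phi$ be the sum, over shelved queries, of one plus their current height. It starts at zero and is never negative. Shelving $q_t$ increases it by $h_t+1$. A rotation decreases it by the number of shelved queries, which exceeds $KN$. Hence $nKN\le\sum_{t\in A}(h_t+1)$, and the lemma follows. ∎

*Proof of Theorem 2.* (a) Take $n$ pairwise dissimilar points in an $\epsilon$-ball, and make $k$ translates more than $\rho\epsilon$ apart. Draw the queries uniformly and independently from these $nk$ points. The benchmark holds the $k$ centers and never misses. A stored query serves only itself, so the learner hits with probability at most $K/(nk)$. Some sequence attains at least the expected regret.

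(b) Use $2k$ translates with $n=\beta$. The learner has at most $T/2$ expected hits. Pair up the translates, and let $Y_i$ be the difference between the query counts in pair $i$. Choosing the more frequent member of each pair gives at least $T/2+\frac12\sum_i|Y_i|$ hits.

With $v=T/k\ge1$, we have $\mathbb EY_i^2=v$ and $\mathbb EY_i^4\le v+3v^2\le4v^2$. Hölder's inequality gives

$$\mathbb E|Y_i|\ge\frac{(\mathbb EY_i^2)^{3/2}}{(\mathbb EY_i^4)^{1/2}}\ge\frac{\sqrt v}2.$$

The expected regret is therefore at least $\sqrt{kT}/4$.

(c) Given an $m$-vertex graph, put adjacent vertices at distance $\epsilon$ and other distinct vertices at distance $2\epsilon$. For $1\le\rho<2$, a cache hits exactly the vertices it dominates.

Suppose the graph has a dominating set of size $k$. Run the policy on $T=m^{O(1)}$ uniform queries, with $T$ large enough that the regret is at most $T/(4m)$. At a random round, the expected number of undominated vertices is at most $1/4$, and the expected cache size is at most $ak$. By Markov's inequality, with probability at least $1/2$ the cache is a dominating set of size at most $4ak$.

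Trying all $k$ gives a randomized constant-factor approximation for minimum dominating set. Every constant-factor approximation for set cover, and hence for dominating set, is NP-hard [24]. ∎

*Proof of Corollary 1.* The first statement follows from Theorems 1(a) and 2(a). For $\rho\ge2$, the triangle inequality gives $\beta=1$. For $\rho<2$, the points $\epsilon e_i$ in the sequence space $\ell_1$ show that $\beta$ can be infinite.

The Euclidean case is the classical simplex bound. If $\|x_i\|\le\epsilon$ for $i=1,\dots,n$ and $n\ge2$, then

$$\sum_{i<i'}\|x_i-x_{i'}\|^2=n\sum_i\|x_i\|^2-\Big\|\sum_ix_i\Big\|^2\le n^2\epsilon^2.$$

Some pair thus has squared distance at most $2n\epsilon^2/(n-1)$, and a regular simplex attains this value. So, in sufficiently high dimension, $n$ pairwise dissimilar points fit in the ball exactly when $2n/(n-1)>\rho^2$. This holds for all $n$ if $\rho\le\sqrt2$. Otherwise it holds exactly for $n\le\lceil2/(\rho^2-2)\rceil$. ∎

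*Proof of Lemma 2.* By definition, $0\le g_t(v)\le1$ and $\langle g_t,y_t\rangle\le1$. Thus $x_t\le3\eta/2<1$. By induction, the mass before division is at most $k+x_t$. The division leaves mass at most $k$ and removes at most $x_t$. Hence $\|y_{t+1}-y_t\|_1\le2x_t\le3\eta$.

We next replace the benchmark by past queries. Fix a stay $(o,I)$. The *grade* of $t\in I$ is the least $j\in\{1,\dots,L\}$ with $d(q_t,o)\le r_j$, and is infinite if there is none. Call $t$ a *record* if its grade is finite and smaller than all earlier grades in $I$. There are at most $PL$ records over all stays.

The *proxy* of the stay in round $t$ is its latest record before $t$, if one exists. Let $u_t$ be the vector that counts the proxies in round $t$, with multiplicity.

Suppose $t$ is not a record of any stay and $d(q_t,\mathcal O_t)\le r_j$. Then some proxy is within $2r_j$ of $q_t$, so $u_t(B_{t,j})\ge1$. The right inequality of (2) gives

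$$\sum_tf_t(u_t)\le\sum_t\ell_t^1(\mathcal O_t)+PL. \tag{6}$$

A record $v$ acts as proxy during an interval $J$ that starts in round $v+1$. Its mass starts at no less than $\eta^2/2$ and never exceeds $k$. Taking logarithms of its updates gives

$$\sum_{t\in J}\Big((\eta-\eta^2)g_t(v)-\frac{x_t}k\Big)\le\ln\frac{2k}{\eta^2}.$$

Each round lies in at most $k$ such intervals. Summing over records and dividing by $\eta$,

$$(1-\eta)\sum_t\langle g_t,u_t\rangle\le\sum_t\langle g_t,y_t\rangle+\eta T+\frac{PL}\eta\ln\frac{2k}{\eta^2}.$$

Since $1/(1-\eta)\le1+2\eta\le2$, it follows that

$$\sum_t\langle g_t,u_t-y_t\rangle\le4\eta T+\frac{2PL}\eta\ln\frac{2k}{\eta^2}.$$

The vector $-g_t$ is a subgradient of the convex function $f_t$ at $y_t$. So $f_t(y_t)-f_t(u_t)\le\langle g_t,u_t-y_t\rangle$, and (6) completes the proof. ∎

*Proof of Lemma 4.* (i) We show by induction that $X_a$ is distributed as $\lfloor s_a+\theta\rfloor$ for a uniform $\theta$. If this holds at $a$, the value $\theta$ accepted there is uniform. Then $X_b$ has the required law. So does $X_c=\lfloor s_c+\theta'\rfloor$, because $\theta'=(s_b+\theta)\bmod1$ is uniform.

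(ii) Put $I_b=X_b-\lfloor s_b\rfloor$ and $I_c=X_c-\lfloor s_c\rfloor$. Both lie in $\{0,1\}$. Their sum is $X_a$ minus a constant, so it takes values only in $\{0,1\}$ or only in $\{1,2\}$. This has two consequences.

- The covariance of $I_b$ and $I_c$ is nonpositive.
- With the masses fixed, raising $X_a$ from its floor to its ceiling raises exactly one child's count by one and leaves the other unchanged. By induction, it raises exactly one leaf count below $a$ and changes no other.

Fix a set $S$ of leaves. Let $E_a$ be the event that all leaves of $S$ below $a$ have count zero. Given $I_b$ and $I_c$, the events $E_b$ and $E_c$ are independent. By the second consequence, their conditional probabilities are nonincreasing functions of $I_b$ and $I_c$, respectively. By the first, $\Pr[E_a]\le\Pr[E_b]\Pr[E_c]$.

A leaf of mass $x$ has count zero with probability $\max\{0,1-x\}\le e^{-x}$. Multiplying over $S$ proves (ii).

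(iii) It suffices to change one leaf by $\delta$. Use primes for the second run. The root counts differ with probability at most $\delta$.

Consider a node $a$ on the path to the changed leaf. Let $U_x=\{\theta\in[0,1):\lfloor s_a+\theta\rfloor=x\}$, and write $|\cdot|$ for length. Given $X_a=X_a'=x$, the accepted values differ with probability $|U_x\triangle U_x'|/|U_x\cup U_x'|$. Also $\Pr[X_a=x]=|U_x|$. So the probability that the counts at $a$ agree but the accepted values differ is at most

$$\sum_x|U_x\triangle U_x'|\le2\delta.$$

If the counts and accepted values both agree, the children differ only when $\lfloor s_b+\theta\rfloor\ne\lfloor s_b'+\theta\rfloor$. The accepted $\theta$ is uniform, so this has probability at most $\delta$.

Hence the two runs differ anywhere with probability at most $(3D+1)\delta$. Each of the $D$ subtrees hanging off the path has unchanged masses, so at most one of its leaf counts changes. At most $D+1$ leaves therefore differ. ∎

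*Proof of Lemma 5.* Fix a level $j$, write $R=R_j$, and call $B(u,R)$ the *core* of $u$.

*Coverage.* When an isolated point $u$ is scanned, it has or receives an anchor within $2R$. Suppose this anchor is later removed when an isolated point $u'$ becomes an anchor. Then $d(u,u')\le10R$, so each of the two cores lies in the other point's ball of radius $13R$. If the cores were disjoint, the point with the lighter core would not be isolated. Thus $d(u,u')\le2R$, and $u$ still has an anchor within $2R$.

*Anchor changes.* The cores of the level-$j$ anchors are disjoint. Let $\Phi$ be their total mass. It starts at zero and ends at no more than $\|y_T\|_1\le V$. Changes of $y$ decrease it by at most $V$ in total.

Suppose $u$ becomes an anchor with core mass $s$. The removed cores lie in $B(u,13R)\setminus B(u,R)$, so their total mass is less than $3s/4$. Thus $\Phi$ increases by at least $s/4$. The values of $s$ over all creations therefore sum to at most $8V$.

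This creation changes $\pi_j$ only within $12R$ of $u$. By (3), it changes the chain $(p_1(v),\dots,p_L(v))$ only for $v\in B(u,13R)$, a set of mass at most $7s/4$. Over all levels and rounds, the mass whose chain changes is at most $14LV$. Consequently each $y^j$ has total variation at most $V+28LV\le29LV$.

*Group changes.* Let a level-$j$ group $G$ be created with mass $s_G\ge6/5$. Let $V_G$ be the variation of $y^j$ on $G$ from its creation through its dissolution or the final round.

- If $G$ is dissolved, then $V_G\ge s_G-1\ge s_G/6$.
- Otherwise $s_G$ is at most $V_G$ plus the final mass of $G$.

Groups that exist together at one level are disjoint. Hence

$$\sum_Gs_G\le6\cdot29LV+V=O(LV).$$

The mass of $G$ at dissolution is less than $s_G$. So, over all levels, creations and dissolutions affect mass $O(L^2V)$.

The address of $v$ changes only if its chain changes, or if some $p_j(v)$ lies in a level-$j$ group that is created or dissolved. The variation of the leaf masses is at most $V$ plus twice the mass whose address changes. This is $O(L^2V)$. ∎
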